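# A Sharp Limit on the Relative Growth of Norm-Free Step Sizes in the Cyclic Algorithm for Affine Multiple-Sets Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the viscosity term can be removed from the cyclic algorithm of Gupta, Postolache, Nandal and Chugh. Let the norm-free step size of the $j$-th of $M$ mappings be allowed to fall freely, but to rise from cycle $k$ to cycle $k+1$ by a factor of at most $1+c_j/k$, where $c_j>0$. We prove that the algorithm without viscosity converges strongly on all consistent problems whose mappings are affine, with self-adjoint linear parts, if and only if $\sum_j c_j/(1+c_j)\le 1$. For equal constants and $M\ge2$, the threshold is $1/(M-1)$. Above the threshold we construct a problem with $M$ linear reflections on which the unmodified step sizes obey the growth restriction and the iterates converge only weakly. On this problem, viscosity with the zero contraction gives an error of exact order $\prod_{i<n}(1-\alpha_i)$.

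**Keywords:** demicontractive operators; cyclic algorithm; self-adaptive step size; strong convergence; Landweber–Kaczmarz method

**MSC:** 47H09; 47J25; 65J10

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set that a bounded linear operator maps into a second such set. Its multiple-sets version [2] and its fixed point version [3] are both contained in the problem of finding $z^*\in H_1$ with

$$z^*\in \mathrm{Fix}(U)\cap\bigcap_{i=1}^N \mathrm{Fix}(S_i),\qquad Az^*\in\bigcap_{j=1}^M \mathrm{Fix}(T_j). \tag{1}$$

Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $U,S_i,T_j$ are demicontractive with constants $\kappa,\eta_i,\mu_j\in[0,1)$. We denote the solution set by $\Gamma$.

The first methods for (1) required a bound on $\|A\|$. López et al. [4] and Cui and Wang [5] used step sizes computed from the current residual instead. Gupta, Postolache, Nandal and Chugh [6] combined such steps with a cyclic order and a contraction $g$:

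$$\begin{cases} y_n=\alpha_n g(x_n)+(1-\alpha_n)U_{\lambda_n}\big(x_n-\rho_nA^*(I-T_j)Ax_n\big),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n.\end{cases} \tag{2}$$

In (2), $n=(k-1)M+j$ is the $j$-th step of cycle $k$, the mappings $S_n$ run cyclically through $S_1,\dots,S_N$, and $U_\lambda=(1-\lambda)I+\lambda U$. Their step size $\rho_n$ is

$$\hat\rho_n=\frac{(1-\mu_j)\|(I-T_j)Ax_n\|^2}{2\|A^*(I-T_j)Ax_n\|^2}. \tag{3}$$

If the residual vanishes, the step size has no effect, and we put $\hat\rho_n=1$. Under demiclosedness assumptions, they proved strong convergence when $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

For nonlinear mappings the viscosity term cannot simply be dropped, as Hundal's example [7] shows; see [8] for recent related examples. For affine problems one expects more, since cyclic projections onto subspaces converge strongly [9,10]. The difficulty is that the numbers (3) may be unbounded.

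The closest earlier work is that of Leitão and Svaiter [11]. For a cyclic method with steps of this type, they proved weak convergence, and strong convergence once the steps are truncated at a fixed level. Cegielski, Reich and Zalas [12] obtained strong convergence from regularity assumptions that include closedness of the range of $A$. Another common safeguard permits only summable increases of the step size [13], which again keeps it bounded.

In this paper, we determine exactly how much relative growth can be permitted. Write $\rho_{j,k}=\rho_{(k-1)M+j}$, fix $c_1,\dots,c_M>0$, and consider the rule

$$\rho_{j,1}=\hat\rho_{j,1},\qquad \rho_{j,k+1}=\min\Big\{\hat\rho_{j,k+1},\ \Big(1+\frac{c_j}{k}\Big)\rho_{j,k}\Big\}. \tag{4}$$

This rule does not use $\|A\|$, and it lets $\rho_{j,k}$ grow like $k^{c_j}$. We show that it makes viscosity unnecessary for all consistent problems with self-adjoint affine mappings precisely when

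$$\sum_{j=1}^M\frac{c_j}{1+c_j}\le1. \tag{5}$$

The form of (5) has a simple explanation. Strong convergence can fail only if, at nearly all times, some $\rho_{j,k}$ is far below its own past average. On the scale $\log k$, the $j$-th step size can be in that position for a proportion of at most $c_j/(1+c_j)$ of the time.

Several ideas in the proofs have earlier sources. The choice of a subsequence in Theorem 1 follows Sakai [10] and the theory of greedy algorithms [14]. Turning a vector by many projections with little loss of norm is a standard device; see [7,15]. Our weighted estimate is of Combes–Thomas type [16], and the last step of Lemma 2 is the usual construction of a positive extension [17].

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence, and $[n]$ for the element of $\{1,\dots,M\}$ congruent to $n$ modulo $M$. A *positive* operator is bounded, self-adjoint and positive semidefinite.

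**Definition 1.** *A mapping $T$ with a fixed point is $\tau$-demicontractive if*

$$\langle v-Tv,v-w\rangle\ge\tfrac{1-\tau}{2}\|v-Tv\|^2\quad\text{for all } v \text{ and all } w\in\mathrm{Fix}(T). \tag{6}$$

*It is self-adjoint affine if $Tv=Lv+v_0$ with $L$ bounded and self-adjoint.*

The projection $P$ onto a closed affine subspace and the reflection $2P-I$ are self-adjoint affine and $0$-demicontractive.

For positive step sizes we put

$$R_{j,k}=\sum_{i=1}^k\rho_{j,i},\qquad \omega_k=\min\Big\{\frac1k,\ \frac{\rho_{1,k}}{R_{1,k}},\dots,\frac{\rho_{M,k}}{R_{M,k}}\Big\}.$$

**Lemma 1.** *Suppose that $\inf_{j,k}\rho_{j,k}>0$ and $\rho_{j,k+1}\le(1+c_j/k)\rho_{j,k}$ for all $j,k$. If (5) holds, then $\sum_k\omega_k=\infty$.*

**Proof.** Induction on $k$ gives $R_{j,k}\ge\frac{k+c_j}{1+c_j}\rho_{j,k}$. Hence

$$q_j(k):=\frac{k\rho_{j,k}}{(1+c_j)R_{j,k}}\in(0,1].$$

We have $\log R_{j,k}-\log R_{j,k-1}=\rho_{j,k}/R_{j,k}+O(k^{-2})$, and $R_{j,k}/k$ is bounded away from zero. Therefore

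$$\sum_{k\le K}\frac{q_j(k)}{k}\ge\frac{\log K}{1+c_j}-C. \tag{7}$$

Let $q_*=\min_jq_j$. Since $\omega_k\ge q_*(k)/k$, it suffices to reach a contradiction from the assumption $\sum q_*(k)/k<\infty$. For every $k$,

$$\sum_j\min\{q_j,1-q_j\}\le 2q_*-1+\sum_j(1-q_j).$$

Divide by $k$, sum over $k\le K$, and use (7) and (5). This gives

$$\sum_k\frac1k\min\{q_j(k),1-q_j(k)\}<\infty\quad\text{for every } j. \tag{8}$$

Also $q_j(k+1)\le e^{(1+c_j)/k}q_j(k)$. Thus each sufficiently late passage of $q_j$ from $(0,\frac13]$ to $[\frac23,1]$ contributes at least a fixed positive amount to (8). There are only finitely many such passages, so eventually $q_j>\frac13$ or eventually $q_j<\frac23$.

In the second case, (8) implies $\sum q_j(k)/k<\infty$, contrary to (7). Hence $q_*>\frac13$ eventually, which is the required contradiction. □

The next lemma converts an approximate orbit with prescribed step sizes into an exact orbit whose step sizes are self-adaptive.

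**Lemma 2.** *Let $M\ge2$, and let $B_1,\dots,B_M$ be positive operators on a Hilbert space $E$. For $n\ge n_0$, let $r_n\ge1$ and $z_n\in E$ with $\|z_n\|\le2$. Put*

$$\xi_n=z_n-z_{n+1}-r_nB_{[n]}z_n,\qquad \pi_n=\langle z_n-z_{n+1},z_{n+1}\rangle,\qquad \pi_{n_0-1}=\pi_{n_0}.$$

*Assume that $n_0$ exceeds a suitable absolute constant and that, for $l>n\ge n_0$,*

$$\|\xi_n\|\le n^{-10},\qquad |\langle\xi_n,z_l\rangle|\le l^{-10},\qquad n^{-2}\le\pi_n\le r_n\pi_{n-1}. \tag{9}$$

*Then there are $\zeta_n\in\ell^2$ with $\|\zeta_n\|^2\le3\pi_{n-1}$, and bounded linear operators $A_j$ from the closed span $X$ of the vectors $x_n=z_n\oplus\zeta_n$ into separable Hilbert spaces $G_j$, such that*

$$x_{n+1}=x_n-r_nA_j^*A_jx_n,\qquad A_jx_n\ne0,\qquad r_n=\frac{\|A_jx_n\|^2}{\|A_j^*A_jx_n\|^2}\qquad(j=[n]). \tag{10}$$

**Proof.** We first find a symmetric array $Z$ satisfying

$$Z(n+1,l)-Z(n,l)=\langle\xi_n,z_l\rangle\quad\text{whenever }[n]=[l]. \tag{11}$$

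Regard each equation in (11) as an edge from the unordered pair $\{n,l\}$ to $\{n+1,l\}$. The entries of a tail are congruent modulo $M$, and those of a head are not. So, within a connected component, all tails have the same sum $s$ and all heads have sum $s+1$.

A vertex of the component is determined by the absolute difference of its entries. Every edge changes this difference by one, and there are no multiple edges. The component is therefore a path with at most $s$ edges.

Put $Z=0$ at one vertex of each component and extend it by (11). Since $|\langle\xi_n,z_l\rangle|\le2\max\{n,l\}^{-10}$, we obtain $|Z(n,l)|\le C(n+l)^{-9}$ with an absolute constant $C$.

Next, let

$$s_{n_0}=\pi_{n_0},\qquad s_{n+1}=\pi_n+Z(n,n+1)-Z(n+1,n+1).$$

For large $n_0$ we have $\frac12\pi_{n-1}\le s_n\le2\pi_{n-1}$. Hence $s_n\ge\frac12n^{-2}$ and $s_{n+1}\le4r_ns_n$. Moreover, the matrix $K=\big(Z(n,l)/\sqrt{s_ns_l}\big)$ has Hilbert–Schmidt norm at most $\frac12$.

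Let $\zeta_n$ be $\sqrt{s_n}$ times the $n$-th column of $(I+K)^{1/2}$. Then

$$\langle\zeta_n,\zeta_l\rangle=s_n\delta_{nl}+Z(n,l),\qquad \Big\|\sum a_n\zeta_n\Big\|^2\le\tfrac32\sum a_n^2s_n.$$

With $d_n=x_n-x_{n+1}$, the definitions give

$$\langle d_n,x_{n+1}\rangle=0,\qquad \frac{\langle d_n,x_l\rangle}{r_n}=\langle B_jz_n,z_l\rangle+\frac{s_n}{r_n}\delta_{nl}\quad([n]=[l]=j). \tag{12}$$

Fix $j$. Let $G_j$ be the completion of the finitely supported sequences $a=(a_n)_{[n]=j}$ under the Hilbert norm

$$\|a\|_j^2=\Big\|B_j^{1/2}\sum a_nz_n\Big\|^2+\sum a_n^2\frac{s_n}{r_n}.$$

Define $Ja=\sum a_nd_n/r_n\in X$. We have

$$Ja=\Big(B_j\sum a_nz_n+\sum\frac{a_n\xi_n}{r_n}\Big)\oplus\sum\frac{a_n(\zeta_n-\zeta_{n+1})}{r_n}.$$

The first term has norm at most $\|B_j\|^{1/2}\|a\|_j$. The second has norm at most $\|a\|_j$, by Cauchy–Schwarz and $\sum\|\xi_n\|^2/s_n\le1$. The squared norm of the third is at most

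$$\tfrac32\sum a_n^2\frac{s_n+s_{n+1}}{r_n^2}\le\tfrac{15}2\|a\|_j^2.$$

Thus $J$ extends to a bounded operator on $G_j$. Put $A_j=J^*$. By (12), if $[n]=j$, then $A_jx_n$ is the $n$-th unit sequence. It is nonzero, and $A_j^*A_jx_n=d_n/r_n$. Finally, $\|d_n\|^2=\langle d_n,x_n\rangle$ by (12), which is the formula for $r_n$ in (10). □

## 3. Main Results

Throughout this section, $\eta=\max\eta_i$ and, as in [6],

$$\lambda_n\in(\delta,1-\kappa-\delta),\qquad \beta_n\in(\delta,1-\eta-\delta)$$

for some $\delta>0$. We first prove that (5) is sufficient, including the case of equality.

**Theorem 1.** *Let $U,S_i,T_j$ be self-adjoint affine and demicontractive, let $\Gamma\neq\emptyset$, and let $g$ be a contraction. Suppose that $\alpha_n\in[0,1)$ and $\sum\alpha_n<\infty$. Assume that $\inf\rho_n>0$, that $\rho_n\le\hat\rho_n$ whenever the residual is nonzero, and that*

$$\sum_k\omega_k=\infty. \tag{14}$$

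*Then the sequence (2) converges strongly to a point of $\Gamma$. If all $\alpha_n=0$, the limit is $P_\Gamma x_1$.*

*In particular, these conclusions hold for the rule (4) under condition (5).*

**Proof.** Translate so that $0\in\Gamma$. Then $U,S_i,T_j$ are linear. Apart from the viscosity term, each step of (2) consists of three *moves* $p\mapsto p-\tau Bp$, where $(\tau,B)$ is one of

$$(\rho_n,A^*(I-T_j)A),\qquad(\lambda_n,I-U),\qquad(\beta_n,I-S_n).$$

The finitely many operators $B$ are positive by (6), and $\Gamma$ is the intersection of their kernels.

Call $e=\tau\langle Bp,p\rangle$ the *energy* of a move. From (6), (3) and the parameter restrictions,

$$\|\tau Bp\|^2\le2(1-\delta)e,\qquad \|p-\tau Bp\|^2\le\|p\|^2-2\delta e.$$

It follows that $\|x_{n+1}\|\le\|x_n\|+\alpha_n\|g(0)\|$. So all iterates are bounded, the viscosity term displaces the iterate by $O(\alpha_n)$, and the sum of all energies is finite. Any point of $\Gamma$ can serve as the origin, so $\|x_n-z\|$ converges for every $z\in\Gamma$.

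Let $X_k=x_{(k-1)M+1}$. Let $E_k$ be the sum of the energies and of the numbers $\alpha_n^2$ over cycles $k,\dots,k+N-1$. Then $\sum E_k<\infty$.

Each $B$ is applied during these cycles, with some step size $\tau_B$, at a point $p_B$ satisfying

$$\|p_B-X_k\|\le C\sqrt{E_k},\qquad\langle Bp_B,p_B\rangle\le E_k/\tau_B. \tag{15}$$

For the operator associated with $T_j$, we use its move in cycle $k$, so that $\tau_B=\rho_{j,k}$. For the other operators, $\tau_B\ge\delta$.

Fix $m<k$, and let $D_B=\sum\tau Bp$, summed over the moves of $B$ in cycles $m,\dots,k-1$. Cauchy–Schwarz gives $\|D_B\|\le C\sqrt k$ and

$$|\langle D_B,p_B\rangle|\le\Big(\sum e\Big)^{1/2}\Big(\sum\tau\Big)^{1/2}\Big(\frac{E_k}{\tau_B}\Big)^{1/2}\le C\sqrt{E_k/\omega_k}.$$

Using (15) and summing over $B$, we obtain

$$|\langle X_m-X_k,X_k\rangle|\le C\sqrt{E_k/\omega_k}+C\sum_{n>(m-1)M}\alpha_n. \tag{16}$$

By (14), there is a subsequence along which $E_k/\omega_k\to0$ and $X_k\rightharpoonup z$. In (16), let first $k$ and then $m$ tend to infinity along this subsequence. We get $\|z\|=\lim\|x_n\|$, so the subsequence converges strongly.

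By (15), $Bz=0$ for every $B$. Hence $z\in\Gamma$, and since $\|x_n-z\|$ converges, $x_n\to z$. If all $\alpha_n=0$, every displacement is orthogonal to $\Gamma$, and so $z=P_\Gamma x_1$.

Finally, the numbers $\hat\rho_n$ are bounded away from zero because $A$ is bounded. The same is then true of the steps (4), and Lemma 1 gives (14). □

We now show that (5) cannot be weakened.

**Theorem 2.** *Suppose that $\sum_{j=1}^Mc_j/(1+c_j)>1$, and let $\varepsilon\in(0,1)$. There are separable Hilbert spaces $H_1,H_2$, a bounded linear operator $A$, linear reflections $T_1,\dots,T_M$ with $\mu_j=0$, and a unit vector $x_1$ with the following properties. For $U=S_i=I$ we have $\Gamma=\{0\}$. For $g=0$ and every sequence $\alpha_n\in[0,1)$, algorithm (2) with the unmodified steps $\rho_n=\hat\rho_n$ satisfies:*

1. *$\rho_{j,k+1}\le(1+c_j/k)\rho_{j,k}$ for all $j,k$, so the steps coincide with (4).*
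2. *$\rho_n=n^{\nu+o(1)}$ for some $\nu\in(0,\varepsilon)$.*
3. *$x_n\rightharpoonup0$ and*

$$(1-\varepsilon)\prod_{i<n}(1-\alpha_i)\le\|x_n\|\le\prod_{i<n}(1-\alpha_i).$$

**Proof.** The hypothesis forces $M\ge2$. We construct data for Lemma 2, starting at a late cycle, and renumber the steps at the end.

**Step 1. The step sizes.** Choose $p_j\in(0,c_j/(1+c_j))$ with $\sum p_j=1$. Put $p=\min p_j$ and $b=1+\max c_j$. Choose $\nu\in(0,\varepsilon)$ and $0<a\le p/(100b)$ so small that

$$1<b_j:=\frac{1+\nu+ap_j}{1-p_j}<1+c_j\quad\text{for all }j.$$

Let $t_1=0$ and $t_{m+1}=t_m+p_{[m]}m^8$, and call $[t_m,t_{m+1})$ *epoch $m$*. Let $\sigma_j$ be continuous, with $\sigma_j(0)=0$. In epoch $m$, its slope is $-a$ if $[m]=j$, and $b_j$ otherwise.

Since $b_j(1-p_j)-ap_j=1+\nu$, summation over groups of $M$ epochs gives

$$t_m\asymp m^9,\qquad\sigma_j(t)=(1+\nu)t+O(m^8)\quad\text{in epoch }m. \tag{24}$$

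We assign to cycle $k$ the *time* $\log k$. For $n=(k-1)M+j$, define

$$r_n=r_{j,k}=k^{-1}e^{\sigma_j(\log k)}.$$

Then, for large $k$,

$$r_{j,k}=k^{\nu+o(1)},\qquad \frac{r_{j,k+1}}{r_{j,k}}\le\Big(1+\frac1k\Big)^{b_j-1}\le1+\frac{c_j}{k}. \tag{25}$$

Below, $m\ge m_0$, and $k_0$ is the first cycle whose time is at least $t_{m_0}$. The constants in asymptotic estimates do not depend on $m_0$, which we take sufficiently large. The sum of $1/k$ over the cycles in a time interval $I$ is $|I|+o(1)$.

**Step 2. The operators.** For each $m\ge m_0$, put

$$q=m^2,\qquad L=m^6,\qquad h=4m^7,\qquad\theta=\frac{\pi}{2m^4}.$$

*Block $m$* consists of vectors $e_{m,0},\dots,e_{m,q-1}$ and $f_{m,1},\dots,f_{m,L}$. Together, the blocks form an orthonormal basis of a space $E$. We set $e_{m,q}=e_{m+1,0}$, and omit the index $m$ when it is fixed.

Write $l\in\{1,\dots,L\}$ as $l=(s-1)m^4+i$, with $1\le s\le q$ and $1\le i\le m^4$. We say that $l$ belongs to *turn $s$*. Define $w_0=e_0$ and

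$$w_l=\cos(i\theta)e_{s-1}+\sin(i\theta)e_s,\qquad v_l=\sin(i\theta)e_{s-1}-\cos(i\theta)e_s,\qquad u_l=f_l+m^{-12}v_l.$$

Then $w_L=e_{m+1,0}$ and

$$w_{l-1}=\cos\theta\,w_l+\sin\theta\,v_l. \tag{26}$$

A *term* $(j,u,\tau)$ is the operator $e^{-\sigma_j(\tau)}\langle u,\cdot\rangle u$, assigned to the index $j$. We call $\tau$ its *trigger time*, and $e^{\sigma_j(t)-\sigma_j(\tau)}$ its *strength* at time $t$. In cycle $k$, the product of $r_{j,k}$ and the coefficient of the term is its strength divided by $k$.

With $\tau_l=t_m+h+(4l-2)m$, block $m$ has the following terms:

- the *links* $([m],u_l,\tau_l+m)$, for $1\le l\le L$;
- the *$f$-pins* $([m-1],f_l,\tau_l-m)$, for $1\le l\le L$;
- the *$e$-pins* $([m-1],e_s,t_m+2am^8)$, for $0\le s<q$.

There are at most $3m^6$ of them, and their trigger times lie in epoch $m$. Let $B_j$ be the sum of all terms assigned to $j$. By (24), $B_j$ is positive and $\|B_j\|\le1$.

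In epoch $m$, a term of block $m'\ge m-1$ has strength at most $\exp\big((1+\nu)(t-t_{m'})+O(m'^8)\big)$. Summing over these terms, we find that their total strength is

$$e^{O(m^8)}=k^{o(1)}. \tag{28}$$

For a step $n=(k-1)M+j$ in epoch $m$, define

$$C_n=r_nB_j^{\ge m-1}+k^{-9/10}\Pi_{m-2}.$$

Here $B_j^{\ge m-1}$ retains only the terms of blocks $m'\ge m-1$, and $\Pi_{m-2}$ projects onto the span of blocks $m'\le m-2$. By (28),

$$0\le C_n\le2k^{-9/10}I.$$

Starting from $e_{m_0,0}$ in cycle $k_0$, let

$$z_{n+1}=(I-C_n)z_n.$$

All these steps are contractions. The product of the $M$ steps in cycle $k$ equals $I-\sum C_n+O(k^{-9/5})$ in operator norm.

**Step 3. The orbit keeps almost all of its norm.** Put $h'=4(m+1)^7$. Divide the period $[t_m-h,t_{m+1}-h')$ into

$$I_0=[t_m-h,t_m+h),\qquad I_l=[\tau_l-2m,\tau_l+2m)\ \ (1\le l\le L),\qquad I_{L+1}=[t_m+2h,t_{m+1}-h').$$

For $m=m_0$, only the right half of $I_0$ is used. Call a term *quiet* on an interval if its strength is at most $e^{-am}$ there. We need three facts.

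(a) *The links of block $m+1$ and the pin on $e_{m+1,0}$ are quiet throughout the period.* Indeed, during the period,

$$\sigma_{[m+1]}\le\sigma_{[m+1]}(t_{m+1})-h',\qquad \sigma_{[m]}\le\sigma_{[m]}(t_m).$$

The corresponding values at the trigger times are at least $\sigma_{[m+1]}(t_{m+1})-2ah'$ and $\sigma_{[m]}(t_m)+am^8$.

(b) *The links of block $m-1$ and the $e$-pins of block $m$ are quiet on $I_0\cup\dots\cup I_L$.* On this set, $\sigma_{[m-1]}\le\sigma_{[m-1]}(t_m)+2bh$. Its values at the trigger times exceed $\sigma_{[m-1]}(t_m)$ by at least $ap(m-1)^8-2ah$.

(c) *On $I_l$, the pins on $f_i$ with $i>l$ and the links $u_i$ with $i<l$ are quiet.* In epoch $m$, the function $\sigma_{[m-1]}$ has slope greater than one and $\sigma_{[m]}$ has slope $-a$. The trigger times in question lie at least $m$ after, respectively before, $I_l$. On the left half of $I_0$, use $\sigma_{[m-1]}\le\sigma_{[m-1]}(t_m+h)$.

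Delete the terms listed in (a)–(c) from the steps on $I_l$. Since all factors are contractions, this changes their product by at most $m^{20}e^{-am}$ in norm. Denote the modified product by $Q_l$.

For $l\le L$, the only remaining terms that act on $\mathrm{span}\{e_0,\dots,e_q,f_1,\dots,f_L\}$ are the pins on $f_i$ with $i\le l$ and the links $u_i$ with $i\ge l$. Their vectors are orthogonal to

$$\hat w_l=w_l-m^{-12}\sum_{i>l}\langle v_i,w_l\rangle f_i.$$

Thus $Q_l\hat w_l=\hat w_l$, and $\|\hat w_l-w_l\|\le m^{-9}$. Similarly, $Q_{L+1}w_L=w_L$.

For $1\le l\le L$, the space $Y_l=\mathrm{span}\{f_1,\dots,f_l,u_l,\dots,u_L\}$ is invariant under the modified steps on $I_l$. It has the basis

$$f_1,\dots,f_l,\ v_l,\ u_{l+1},\dots,u_L,$$

whose synthesis operator is within $m^{-9}$ of an isometry. Since $v_l=m^{12}(u_l-f_l)$, it follows that

$$\sum_{i\le l}\langle f_i,y\rangle^2+\sum_{i\ge l}\langle u_i,y\rangle^2\ge\tfrac1{12}m^{-24}\|y\|^2\qquad(y\in Y_l).$$

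During $[\tau_l,\tau_l+1)$, all these terms have strength at least $e^{a(m-1)}$. Each cycle in this interval therefore has norm on $Y_l$ at most

$$1-\frac{m^{-24}e^{a(m-1)}}{12k}+O(k^{-9/5})\le1-\frac{2m}{k}.$$

Hence $\|Q_lv_l\|\le e^{-m}$.

By (26), the original steps on $I_l$ send $w_{l-1}$ to within $3m^{-9}$ of $\cos\theta\,w_l$. The steps on $I_0$ and $I_{L+1}$ move $w_0$ and $w_L$, respectively, by at most $3m^{-9}$. Thus the whole period sends $e_{m,0}$ to within

$$3(L+2)m^{-9}+1-\cos^L\theta=O(m^{-2})$$

of $e_{m+1,0}$. Summing over $m\ge m_0$, and using the monotonicity of $\|z_n\|$, we obtain

$$\inf_n\|z_n\|\ge1-O(1/m_0). \tag{29}$$

**Step 4. The discarded blocks are almost empty.** Let $F_m$ be the span of $e_{m,0}$ and all blocks before block $m$. We claim that

$$\|P_{F_{m-1}}z_n\|\le n^{-30}\quad\text{for every step $n$ in epoch $m>m_0$}. \tag{30}$$

Fix $m\ge m_0$ and consider the time interval

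$$J_m=[t_m+3am^8,\ t_{m+1}+4a(m+1)^8).$$

Set $\Lambda_k=e^{am^8}$ in epoch $m$, and $\Lambda_k=e^{pm^8/2}$ in epoch $m+1$.

On the part of $J_m$ in epoch $m$, all pins of block $m$ have strength at least $e^{am^8}$. Throughout epoch $m+1$, the logarithm of their strength is at least

$$(p-2a)m^8-a(m+1)^8\ge pm^8/2.$$

This last estimate, with $m-1$ in place of $m$, also applies to the pins of block $m-1$ in epoch $m$. Consequently, on $J_m$, each basis vector in blocks $m'\le m$ either has a retained pin of strength at least $\Lambda_k$, or is damped with coefficient $k^{-9/10}\ge\Lambda_k/k$.

On $J_m$, the links of block $m$ have strength at most $1$ in epoch $m$, and at most $e^{4ab(m+1)^8}$ in epoch $m+1$. In both cases, their strength is at most $\Lambda_ke^{-am^8}$.

Let $\Omega=e^{am^8/2}$. Define a diagonal operator $W$ with the following entries:

- $1$ on $F_m$;
- $\Omega^{-s}$ on $e_{m,s}$, and on $f_{m,l}$ when $l$ belongs to turn $s$;
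- $\Omega^{-q}$ on all later blocks.

It commutes with the damping and with all terms except the links of block $m$. For these links, $\|Wu_l\|\,\|W^{-1}u_l\|\le2\Omega$.

Let $y=Wz_n$ at the beginning of a cycle in $J_m$. Then $\|(I-\Pi_m)y\|\le\Omega^{-q}$. Since $2m^6\Omega e^{-am^8}\le\frac1{10}$, summing over the steps of the cycle gives

$$\sum\langle WC_nW^{-1}y,y\rangle\ge\frac{\Lambda_k}{k}\Big(\|\Pi_my\|^2-\tfrac1{10}\|y\|^2\Big)\ge\frac{\Lambda_k}{k}\Big(\tfrac9{10}\|y\|^2-\Omega^{-2q}\Big).$$

Also $\|WC_nW^{-1}\|\le2k^{-9/10}$. The value $y^+$ at the beginning of the next cycle thus satisfies

$$\|y^+\|^2\le\Big(1-\frac{\Lambda_k}{k}\Big)\|y\|^2+\frac{2\Lambda_k}{k}\Omega^{-2q}.$$

From time $t_m+4am^8$ to the end of $J_m$, it follows that

$$\|y\|^2\le\exp(-e^{am^8})+2\Omega^{-2q}\le3e^{-am^{10}}.$$

Within a cycle, the weighted norm increases by a factor of at most two. Since $\log n=O(m^9)$, we get $\|P_{F_m}z_n\|\le n^{-30}$ on this time interval. These intervals are consecutive and the spaces $F_m$ increase, so (30) follows. In particular, $z_n\rightharpoonup0$.

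In epoch $m$, the difference $C_n-r_nB_{[n]}$ is self-adjoint, has range in $F_{m-1}$, and has norm at most $1+r_n$. It vanishes if $m\le m_0+1$. Hence (30) gives the first two conditions in (9). By (28) and (30), we also have

$$0\le\langle z_n-z_{n+1},z_{n+1}\rangle\le\langle C_nz_n,z_n\rangle\le k^{-1+o(1)}. \tag{31}$$

**Step 5. A small exact summand.** To obtain the remaining condition in (9), we add orthogonal coordinates indexed by the pairs $(j,i)$ with $2^i\ge k_0r_{j,k_0}$.

Let $\ell_{j,i}$ be the reciprocal of the first member of $(r_{j,k})_{k\ge k_0}$ that is at least $2^i$. By (25), $2^{-i-1}<\ell_{j,i}\le2^{-i}$. On coordinate $(j,i)$, let $B_j$ act as multiplication by $\ell_{j,i}$, and let the other operators vanish.

Give this coordinate the initial value $1/i$, and let it follow the exact recursion. At each step with index $j$, it is multiplied by $1-r_{j,k}\ell_{j,i}$. These factors lie in $(0,1)$ until one of them is exactly zero. The new summand therefore has no defect, tends strongly to zero, and has arbitrarily small norm for large $m_0$.

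If $\chi_i$ is the current value of coordinate $(j,i)$, the summand contributes

$$\sum_i r_{j,k}\ell_{j,i}(1-r_{j,k}\ell_{j,i})\chi_i^2 \tag{32}$$

to $\pi_n$. All terms of this sum are nonnegative.

For a lower bound, put $R=k\max_{k_0\le k'\le k}r_{j,k'}=k^{1+\nu+o(1)}$, and choose $i$ with $4R\le2^i<8R$. Then $\chi_i\ge3/(4i)$, so (32) is at least $k^{-1-o(1)}$.

For an upper bound, first suppose $k\le2k_0$. Then (25) gives $\sum_ir_{j,k}\ell_{j,i}=O(1/k)$. If $k>2k_0$, then (25) gives $r_{j,k'}\ge r_{j,k}/C$ for $k/2\le k'<k$. Hence

$$\chi_i^2\le\exp(-kr_{j,k}\ell_{j,i}/C').$$

As $\ell_{j,i}\asymp2^{-i}$, the sum (32) is again $O(1/k)$.

Together with (31), this shows that the enlarged orbit has $\pi_n=k^{-1+o(1)}$. Since $r_n=k^{\nu+o(1)}$ with $\nu>0$, all conditions in (9) hold for large $m_0$.

**Step 6. The split problem.** Lemma 2 gives a space $X$, operators $A_j:X\to G_j$, and an orbit $(x_n)$ satisfying (10). This orbit converges weakly to zero, and its norms are nonincreasing by (12). Its initial norm tends to one as $m_0\to\infty$. By (29), we may therefore assume that every $\|x_n\|$ is at least $1-\varepsilon$ times the initial norm.

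Normalize the initial vector and renumber the cycles from one. The growth bound in (25) remains valid, because renumbering decreases $k$. Take

$$H_1=X,\qquad H_2=\bigoplus_{j=1}^M G_j,\qquad A=(A_1,\dots,A_M),$$

and let $T_j$ change the sign of the $j$-th component. Then

$$A^*(I-T_j)A=2A_j^*A_j,\qquad\|(I-T_j)Ax\|=2\|A_jx\|.$$

So (3) gives $\hat\rho_n=r_n/2$, and (10) is exactly (2) with $U=S_i=I$ and $\alpha_n=0$.

If $Ay=0$, then $\langle x_n,y\rangle$ is constant by (10). It tends to zero, so $y$ is orthogonal to every $x_n$, and $y=0$. Thus $\Gamma=\{0\}$.

Finally, (3) is unchanged when $x_n$ is multiplied by a positive number. With $g=0$ and arbitrary $\alpha_n$, the $n$-th iterate is therefore $\prod_{i<n}(1-\alpha_i)$ times the one just constructed, and the step sizes are the same. All the assertions follow. □

**Corollary 1.** *Algorithm (2), with $\alpha_n=0$ and the rule (4), converges strongly for every consistent problem (1) with self-adjoint affine demicontractive mappings, and for every starting point, if and only if (5) holds.*

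The following remarks describe the scope of these results.

**Remark 1.** *Condition (5) imposes no restriction when $M=1$. For $M=2$, it reads $c_1c_2\le1$. For $M\ge2$ and $c_j=c$, it reads $c\le1/(M-1)$. The number $N$ of mappings $S_i$ plays no role.*

**Remark 2.** *Condition (14) holds whenever the steps are bounded above and away from zero. Thus, for linear equations, Theorem 1 extends the strong convergence result for truncated steps in [11]. Condition (14) also holds whenever each sequence $(\rho_{j,k})_k$ is nondecreasing, however fast it grows. By contrast, the steps in Theorem 2 grow like an arbitrarily small power of $n$. There, the failure comes from the step sizes falling and recovering in turn.*

**Remark 3.** *The example in Theorem 2 satisfies all the assumptions on the mappings in ([6], Theorem 1). It shows that the hypothesis $\sum\alpha_n=\infty$ of that theorem cannot be weakened even for linear isometries. On one fixed problem, every summable choice of $(\alpha_n)$ gives iterates with no norm limit. For every choice of $(\alpha_n)$, the error is at least $1-\varepsilon$ times that of the iteration $x_{n+1}=(1-\alpha_n)x_n$, which ignores the constraints.*

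**Remark 4.** *Theorem 1 does not extend to nonlinear mappings. Take $A=S_i=I$, $U=2P_C-I$, $T_j=2P_Q-I$, $\mu_j=0$, $\lambda_n=\frac12$ and $\alpha_n=0$. Then (2), with the constant step $\frac12$ prescribed by (3), is the method of alternating projections, and [7] applies.*

**Remark 5.** *The example uses reflections, for which (3) gives the full minimal-error step. If the $T_j$ are metric projections and $\mu_j=0$, then (3) gives half of that step. Theorem 1 covers this case for affine subspaces, but we do not prove that (5) is necessary within this smaller class.*

## 4. Applications

### 4.1. Multiple-Sets Split Feasibility Problem

Let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be closed affine subspaces, and suppose that

$$\Gamma=\Big\{x\in\bigcap_iC_i:\ Ax\in\bigcap_jQ_j\Big\}\ne\emptyset.$$

**Theorem 3.** *Assume (5), and let $\beta_n\in(\delta,1-\delta)$ for some $\delta>0$. Choose $\rho_n$ by (3) and (4), with $T_j=P_{Q_j}$ and $\mu_j=0$. Then the iteration*

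$$y_n=x_n-\rho_nA^*(I-P_{Q_j})Ax_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nP_{C_n}y_n,$$

*with both families taken cyclically, converges strongly to $P_\Gamma x_1$.*

**Proof.** Apply Theorem 1 with $U=I$, $S_i=P_{C_i}$ and $\alpha_n=0$. □

Thus, for affine sets, the nearest solution can be computed without a viscosity term, a bound on $\|A\|$, or a closed range assumption.

### 4.2. Systems of Linear Equations

Consider a consistent system $A_jx=y_j$, $1\le j\le M$, where the $A_j$ are bounded linear operators between Hilbert spaces. For $n=(k-1)M+j$, the projective Landweber–Kaczmarz method [11] with limited growth is

$$x_{n+1}=x_n-r_nA_j^*(A_jx_n-y_j),\qquad r_n=\min\Big\{\frac{\|A_jx_n-y_j\|^2}{\|A_j^*(A_jx_n-y_j)\|^2},\ \Big(1+\frac{c_j}{k-1}\Big)r_{n-M}\Big\}.$$

The second entry of the minimum is omitted in the first cycle. The quotient is read as $2$ when the residual vanishes.

**Theorem 4.** *This method converges strongly for every consistent system of $M$ bounded linear equations in Hilbert spaces, and for every starting point, if and only if (5) holds.*

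**Proof.** Put $A=(A_1,\dots,A_M)$, and let $T_j$ replace the $j$-th component $v_j$ by $2y_j-v_j$. The method is then (2) with the rule (4), where $U=S_i=I$, $\alpha_n=0$ and $r_n=2\rho_n$. Theorem 1 gives sufficiency. The example in Theorem 2 has this form with $y_j=0$, and gives necessity. □
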